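\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar{\mathbb{P}}}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Err}{\mathcal{E}_{\alpha_0}}

\title{Sparse Superposition Codes with General I.I.D.\ Dictionary:\\
The Exact Section-Error Exponent of Maximum Likelihood Decoding
for Large Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takeishi and Takeuchi (2025) bounded from below the error exponent of sparse
superposition codes with a binomial dictionary over the Gaussian channel, and
left other dictionary distributions open. We treat every distribution with
mean zero and the prescribed variance. For the event that maximum likelihood
decoding misses at least a fixed fraction $\alpha_0\in(0,1)$ of the sections,
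we determine the exact exponent of the ensemble-average probability as the
section size tends to infinity. If the number of sections also tends to
infinity, then at each fixed rate below capacity no distribution exceeds the
Gaussian exponent, and that exponent is attained if and only if the Lindeberg
condition holds. If the number of sections is fixed and large enough, the
binomial dictionary has a strictly larger exponent than the Gaussian one.
\end{abstract}

\section{Introduction}
A sparse superposition code (SS code) transmits a sum of $L$ columns of a
random matrix, the dictionary, taking one column from each of $L$ sections of
size $M$. Joseph and Barron showed that with Gaussian entries these codes
reach the capacity $C$ of the additive white Gaussian noise (AWGN) channel,
by maximum likelihood decoding \cite{JB12} and, with a power allocation, by a
fast decoder \cite{JB14}. In the first case they gave a lower bound $h$ on the
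exponent of the probability that a fraction $\alpha_0$ or more of the sections
is decoded wrongly.

Discrete entries are easier to store. Takeishi, Kawakita and Takeuchi
\cite{TKT14,TT19} carried the bound over to equiprobable signs, and Takeishi
and Takeuchi \cite{TT25} to sums of $d$ such signs, with a loss of order
$(dL)^{-1/2}$ in the exponent. Their method compares binomial probabilities
with a Gaussian density point by point. They report that it does not extend to
biased signs, and they pose general discrete distributions as a problem for
which some symmetry might be needed.

This paper assumes only that the entries are i.i.d.\ with mean zero and the
prescribed variance, and it replaces the lower bound by an asymptotic equality.
For fixed $\alpha_0\in(0,1)$ and $M\to\infty$, Theorem~\ref{exact} gives the
exact exponent of the ensemble, uniformly in $L$ and in the distribution. It
has two consequences at any fixed rate in $(0,C)$. When $L\to\infty$, the best
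exponent over all distributions is an explicit quantity $E^*>h$, and the
Lindeberg condition is necessary and sufficient to attain it
(Theorem~\ref{limit}). Thus symmetry is not needed. When $L$ and $d$ are fixed
and $dL$ is large, the binomial dictionary gains at least a constant times
$1/(dL)$ over the Gaussian one (Theorem~\ref{gain}). To cover rates that
approach $C$, we also extend the finite-length bound of \cite{TT25} to general
distributions, for long codes whose channel output is close to Gaussian
(Theorem~\ref{near}).

Our upper bounds on the error probability follow Gallager \cite{G65,G85}; see
\cite{CCG} for a growing number of users. The use of two nested parameters
appears in \cite{KM,Pol}. Tightness of random coding exponents for the block
error is known for independent codewords \cite{G73} and for two-user ensembles
\cite{SMG}. The main work here is the lower bound on the probability of
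\emph{many} section errors. It is not enough to find a distant codeword that
beats the transmitted one, because a nearby codeword could beat both. We use
the tilted distribution and the list idea of the sphere-packing bound
\cite{SGB}, plant several codewords symmetrically, and exclude mixtures of them
by a convexity argument of the kind due to Han \cite{Han}.

Section 2 recalls the original codes, Section 3 contains the results and
proofs, and Section 4 gives numerical values. Rates are in nats,
$N(0,\sigma^2)$ is the centered Gaussian distribution with variance $\sigma^2$,
and $\phi$ is the density of $N(0,1)$. We write $\Rightarrow$ for weak
convergence, $[l]=\{1,\dots,l\}$ and $x^+=\max\{x,0\}$.

\section{Review of the original SS codes}

\subsection{Problem Setting}
A codeword of length $n$ is received after the addition of a noise vector $Z$
with independent $N(0,1)$ coordinates. The expected power of the codeword is
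$v>0$, which is fixed throughout. Thus $v$ is the signal-to-noise ratio and
$C=\frac12\ln(1+v)$. We put $V=v/(1+v)$ and $C_\alpha=\frac12\ln(1+\alpha v)$.

\subsection{Encoding}
The dictionary $X$ is an $n\times LM$ matrix whose columns form $L$ sections
of size $M\ge2$. The message $\beta$ is uniform among the vectors in
$\{0,1\}^{LM}$ with a single 1 in each section, and the receiver observes
$Y=X\beta+Z$. The rate is $R=(L\ln M)/n$. For $L\ge2$ the section size rate
$a$ is defined by $M=L^a$.

\subsection{Performance of Maximum Likelihood Decoding}
The decoder returns a message $\hat\beta$ minimizing $\|Y-X\hat\beta\|$, with
ties broken by any rule that depends on $(X,Y)$. Let $E_l$ be the event that
$\hat\beta$ and $\beta$ differ in exactly $l$ sections, and let
$\Err=\bigcup_{l\ge\alpha_0L}E_l$. With $\Pb$ denoting probability over the
message, the noise and the dictionary, the exponent under study is
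\[
E(\alpha_0,R)=-\frac1n\ln\Pb[\Err].
\]
Define
\[
w_v=\frac{v}{4(1+v)^2\sqrt{1+v^3/(4(1+v))}},\qquad
h(\alpha,\Delta)=\min\Bigl\{\alpha w_v\Delta,\
\frac{\sqrt{1+\Delta^2/v}-1}{4}\Bigr\}.
\]
Then $w_v<V^2/(4v)$ and $h(\alpha,\Delta)\le\Delta^2/(8v)$. The condition
$a\ge a_{v,L}$ of \cite{JB12} (see \cite[Eq.~(12)]{TT19}) says that, for
$1\le l<L$ and $\alpha=l/L$,
\begin{equation}\label{size}
\ln\binom Ll\le n\max_{0\le\lambda\le1}\Bigl\{\lambda(C_\alpha-\alpha C)
+\frac12\ln\Bigl(1-\lambda^2\frac{\alpha(1-\alpha)v}{1+\alpha v}\Bigr)\Bigr\}.
\end{equation}

\begin{theorem}[Joseph and Barron 2012]\label{JB}
For independent $N(0,v/L)$ entries, $a\ge a_{v,L}$ and $R<C$,
\[
E(\alpha_0,R)\ge h(\alpha_0,C-R)-\frac{\ln(2L)}n .
\]
\end{theorem}

\section{SS codes with general dictionary}

\subsection{Method to generate dictionary}
From now on the entries of $X$ are independent with a common distribution
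$\mu$ of mean zero and variance $v/L$. Let $\hat\mu$ be its characteristic
function, and let $U_k$ be a sum of $k$ independent entries. In a limit
statement we consider a sequence of codes along which $n,L,M$ and $\mu$ may all
vary, and we omit the index of the sequence.

With scalar noise $Z\sim N(0,1)$, put
\[
\delta=C-I(U_L;U_L+Z)=D\bigl(U_L+Z\,\big\|\,N(0,1+v)\bigr),
\]
where $D$ is the Kullback--Leibler divergence. For $L\to\infty$, the Lindeberg
condition is
\begin{equation}\label{Lind}
L\int_{|x|>\varepsilon}x^2\,\mu(dx)\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
It holds if $\mu$ is the distribution of $\sqrt{v/L}\,\xi$ for any fixed $\xi$
of mean zero and variance one. For a centered and scaled Bernoulli variable
with success probability $p\le1/2$, it holds exactly when $Lp\to\infty$.

\subsection{Review of the binomial dictionary case}
In the binomial dictionary an entry is a sum of $d$ independent equiprobable
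signs $\pm\sqrt{v/(dL)}$. The case $d=1$ is that of \cite{TKT14,TT19}.

\begin{theorem}[Takeishi and Takeuchi 2025]\label{TT}
For the binomial dictionary, $L\ge2$, $a\ge a_{v,L}$ and $R<C$,
\[
E(\alpha_0,R)\ge h(\alpha_0,C-R)-\frac{\ln(2L)}n-\iota(L),
\]
where $\iota(L)$ is explicit and is $O((dL)^{-1/2})$ for fixed $\alpha_0$.
\end{theorem}

\subsection{Performance of Maximum Likelihood Decoding}
For $\rho\in[0,1]$ and $0\le k\le L$, let
\[
\tau=1+\rho,\qquad g=\phi^{1/\tau},\qquad g_k(y)=\E\,g(y-U_k),\qquad
F(\rho,k)=-\ln\int g_k(y)^\tau dy .
\]
Note that $0<g_k\le1$. The function $F$ is Gallager's function for the input
$U_k$. Define
\[
G(l)=\max_{0\le\rho\le1}\Bigl\{F(\rho,l)-\rho\frac lLR\Bigr\},\qquad
E_\mu(\alpha_0,R)=\min_{\alpha_0L\le l\le L}G(l).
\]
The main result is the following.

\begin{theorem}\label{exact}
Fix $\alpha_0\in(0,1)$. For all $n,L,M$ and every $\mu$ of mean zero and
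variance $v/L$,
\[
E(\alpha_0,R)\ge E_\mu(\alpha_0,R)-\frac{L\ln2}{n}.
\]
Along every sequence with $M\to\infty$ and $R$ bounded, however $L$ and $\mu$
vary,
\[
E(\alpha_0,R)-E_\mu(\alpha_0,R)\to0 .
\]
\end{theorem}

For Gaussian entries, $F(\rho,l)=\bar F(\rho,l/L)$ and $G(l)=\bar G(l/L,R)$,
where
\[
\bar F(\rho,\alpha)=\frac\rho2\ln\Bigl(1+\frac{\alpha v}{1+\rho}\Bigr),\qquad
\bar G(\alpha,R)=\max_{0\le\rho\le1}\{\bar F(\rho,\alpha)-\rho\alpha R\}.
\]
Put $E^*(\alpha_0,R)=\min\{\bar G(\alpha_0,R),\bar G(1,R)\}$.

\begin{theorem}\label{limit}
Fix $\alpha_0\in(0,1)$ and $R_0\in(0,C)$. Then
$E^*(\alpha_0,R_0)>h(\alpha_0,C-R_0)$. If $L\to\infty$, $M\to\infty$ and
$R\to R_0$, then
\[
\limsup E(\alpha_0,R)\le E^*(\alpha_0,R_0),
\]
and $E(\alpha_0,R)\to E^*(\alpha_0,R_0)$ if and only if \eqref{Lind} holds.
\end{theorem}

The section size may grow arbitrarily slowly here, so $a\ge a_{v,L}$ is not
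required. The next theorem compares the exact exponents at finite $L$.

\begin{theorem}\label{gain}
Fix $\alpha_0\in(0,1)$ and $R_0\in(0,C)$. Let $E_{\rm Bin}$ and
$E_{\rm Gauss}$ be the limits of $E(\alpha_0,R)$ for the binomial and Gaussian
dictionaries as $M\to\infty$ and $R\to R_0$, with $L$ and $d$ fixed. There are
$c_0,L_0>0$, depending only on $v,\alpha_0,R_0$, such that
\[
E_{\rm Bin}\ge E_{\rm Gauss}+\frac{c_0}{dL}\qquad\text{whenever }dL\ge L_0 .
\]
\end{theorem}

The term $(L\ln2)/n$ in Theorem~\ref{exact} is too large when $R$ approaches
$C$ quickly. In that regime we have a bound of the same form as
Theorem~\ref{TT}.

\begin{theorem}\label{near}
There are $\delta_0,n_0>0$, depending only on $v$, with the following property.
If $\mu$ has mean zero and variance $v/L$, $\delta\le\delta_0$, $n\ge n_0$,
$L\ge2$, $a\ge a_{v,L}$, $R<C$ and $\alpha_0\in(0,1]$, then
\[
E(\alpha_0,R)\ge h(\alpha_0,C-R)-\frac{\ln(2L)}n-\frac{\delta^2}{2v}.
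\]
The last term can be omitted if $C-R\ge2\delta$.
\end{theorem}

The order $\delta^2$ cannot be reduced for fixed $\alpha_0<1$. Indeed,
$F(\cdot,L)$ is concave with initial slope $C-\delta$ \cite{G65}, so $G(L)=0$
at $R=C-\delta$. Letting $M\to\infty$ in Theorem~\ref{exact} shows that a loss
independent of $n$ and $R$ must be at least $h(\alpha_0,\delta)$, which is
asymptotic to $\delta^2/(8v)$ as $\delta\to0$.

To see the size of this loss, let the entries be $\sqrt{v/L}\,\xi$, where $\xi$
has all moments and $\kappa_k$ is its first nonzero cumulant of order $k\ge3$.
The entropic expansion \cite[Corollary 1.2]{BCG}, applied to sums of copies of
$(\sqrt v\xi+Z)/\sqrt{1+v}$, gives
$\delta\sim\kappa_k^2V^kL^{2-k}/(2\cdot k!)$. The loss is therefore $O(L^{-2})$
for every fixed finitely supported $\xi$, biased signs included, and
$O((dL)^{-4})$ in the setting of Theorem~\ref{TT}.

The proofs use five lemmas. Below, $c$ denotes positive constants that depend
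only on $v$.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(a)] $F(\rho,k+b)\le F(\rho,k)+bv/(2L)$ and $0\le F(\rho,k)\le v/2$.
\item[(b)] $\int_{|y|>T}g_k^{s}\,dy\le cT^{1-3s}$ for $T\ge1$ and
$2/5\le s\le1/2$.
\item[(c)] $F$ is twice continuously differentiable in $\rho$, and
\begin{equation}\label{deriv}
\partial_\rho F(\rho,k)=e^{F(\rho,k)}\int g_k(y)^{\rho}\,
\E\Bigl[g(y-U_k)\ln\frac{g(y-U_k)}{g_k(y)}\Bigr]dy .
\end{equation}
In particular $\partial_\rho F(0,L)=C-\delta$. If $U_k\Rightarrow U$ along a
sequence, then $F$ and its first two derivatives converge, uniformly in
$\rho\in[0,1]$, to those defined with $U$ in place of $U_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{union}
Let $1\le l\le L$ and $k=L-l$.
\begin{enumerate}
\item[(a)] $\Pb[E_l]\le\binom Ll e^{-nG(l)}$.
\item[(b)] For $0<\rho\le\lambda\le1$,
\[
\Pb[E_l]\le e^{-n(F(\rho,L)-\rho R)}
\Bigl\{\binom LkM^{-\lambda k}\Psi_k^n\Bigr\}^{\rho/\lambda},
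\]
where
$\Psi_k=e^{F(\rho,L)}\int g_L(y)^{\rho-\lambda}\,
\E[g_{L-k}(y-U_k)^{1+\lambda}]\,dy$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{gauss}
\begin{enumerate}
\item[(a)] If $\delta\to0$ and $l/L\to\alpha$, then
$U_l\Rightarrow N(0,\alpha v)$. If $L\to\infty$, then $\delta\to0$ is
equivalent to \eqref{Lind}.
\item[(b)] For $0<R<C$ and $0<\alpha_0\le1$,
$\min_{\alpha_0\le\alpha\le1}\bar G(\alpha,R)=E^*(\alpha_0,R)$.
\item[(c)] For $0<\alpha\le1$ and $0\le R\le C$ with $(\alpha,R)\ne(1,C)$,
$\bar G(\alpha,R)>h(\alpha,C-R)$.
\end{enumerate}
\end{lemma}

The remaining two lemmas are quoted from the literature.

\begin{lemma}[Beckner 1975 \cite{Bec}]\label{beck}
Let $1<p\le2$ and $p^*=p/(p-1)$, and let $\hat f$ be the Fourier transform of
$f$. Every Gaussian function maximizes $\|\hat f\|_{p^*}/\|f\|_p$ over nonzero
$f\in L^p(\mathbb R)$.
\end{lemma}

\begin{lemma}[Lata\l a and Oleszkiewicz 2000 {\cite[Lemma 5]{LO}}]\label{lo}
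If $S,T$ are independent, $W\ge0$ is a bounded function of $(S,T)$ and
$1\le p\le2$, then
\[
\E[(\E[W|S])^p]+\E[(\E[W|T])^p]\le\E[W^p]+(\E W)^p .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{reg}}
(a) The function $\ln g_k(y)+y^2/(2\tau)$ is the logarithm of a Laplace
transform, hence convex. Therefore
\[
\ln g_k(y-u)\ge\ln g_k(y)-u(\ln g_k)'(y)-\frac{u^2}{2\tau}.
\]
Putting $u=U_b$ and using Jensen's inequality gives
$g_{k+b}\ge g_ke^{-bv/(2\tau L)}$, which proves the first claim. Also
$F(\rho,0)=0$, and $F\ge0$ by Jensen's inequality.

(b) We have $\int y^2g_k\,dy\le c$. By H\"older's inequality the integral is at
most
\[
\Bigl(\int y^2g_k\,dy\Bigr)^s
\Bigl(\int_{|y|>T}|y|^{-2s/(1-s)}dy\Bigr)^{1-s}\le cT^{1-3s}.
\]

(c) Fix $y$ and put $w=-\ln g(y-U_k)\ge0$. Let $\langle\cdot\rangle$ be
expectation with the weight $e^{-w}/g_k(y)$. Differentiation gives
\[
\partial_\rho\ln g_k^\tau=\ln g_k+\langle w\rangle,\qquad
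\partial_\rho^2\ln g_k^\tau=(\langle w^2\rangle-\langle w\rangle^2)/\tau .
\]
Since $\langle e^w\rangle=1/g_k$, we have $\langle w\rangle\le\ln(1/g_k)$ and
$\langle w^2\rangle\le c\langle e^{w/2}\rangle\le cg_k^{-1/2}$. Thus $g_k^\tau$
and its first two derivatives are bounded in absolute value by $cg_k^{1/2}$,
and this bound is largest at $\rho=1$. By (b) we may differentiate under the
integral, which yields \eqref{deriv}.

The functions $w^je^{-w}$, $j=0,1,2$, are bounded and uniformly continuous in
$(U_k,\rho)$. So the three integrands converge pointwise when
$U_k\Rightarrow U$ and $\rho$ converges. They are bounded, and their tails are
uniformly small by (b). Hence the integrals converge along every convergent
sequence of $\rho$, which is the uniform convergence claimed.

\subsection{Proof of Lemma \ref{union}}
Here and in the proof of Theorem~\ref{exact}, a function such as $\phi$ or
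$g_k$ applied to a vector means the product of its values on the coordinates.

Let $X_A$ be the sum of the transmitted columns in the sections $A\subset[L]$.
Condition on $\beta$, the transmitted columns and $Y$, and let $|A|=k$. By
Markov's inequality, the probability that some message agrees with $\beta$
exactly on $A$ and is at least as likely as $\beta$ is at most
\[
t_A=M^l\,g_l(Y-X_A)/g(Y-X_{[L]}).
\]
It is then also at most $t_A^\lambda$. With $\theta=\rho/\lambda\le1$, the
conditional probability of $E_l$ is at most $(\sum_At_A^\lambda)^\theta$. Since
$\phi=g^{1+\rho}$,
\begin{align*}
\Pb[E_l]&\le M^{\rho l}\int_{\mathbb R^n}\E\Bigl[g(y-X_{[L]})
\Bigl(\sum_Ag_l(y-X_A)^\lambda\Bigr)^\theta\Bigr]dy\\
&\le M^{\rho l}\binom Lk^\theta\Bigl(\int_{\mathbb R}g_L(y)^{1-\theta}
\bigl\{\E[g_l(y-U_k)^{1+\lambda}]\bigr\}^\theta dy\Bigr)^n .
\end{align*}
The second step uses H\"older's inequality
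$\E[gS^\theta]\le(\E g)^{1-\theta}(\E[gS])^\theta$ and
$\E[g(y-X_{[L]})|X_A]=g_l(y-X_A)$.

For $\lambda=\rho$ the last integral equals $e^{-F(\rho,l)}$, which gives (a);
the case $\rho=0$ is trivial. In general it equals $e^{-F(\rho,L)}$ times the
mean of $\{\E[g_l(y-U_k)^{1+\lambda}]/g_L(y)^{1+\lambda}\}^\theta$ under the
probability density $e^{F(\rho,L)}g_L^\tau$. Jensen's inequality bounds that
mean by $\Psi_k^\theta$, which gives (b).

\subsection{Proof of Lemma \ref{gauss}}
(a) If $\delta\to0$, Pinsker's inequality gives $U_L+Z\Rightarrow N(0,1+v)$.
Hence $\hat\mu(t)^L\to e^{-vt^2/2}$ uniformly on compact intervals. Taking
continuous logarithms on such an interval shows that
$\hat\mu(t)^l\to e^{-\alpha vt^2/2}$. Conversely, $U_L\Rightarrow N(0,v)$
implies $\delta\to0$ by Lemma~\ref{reg}(c). For $L\to\infty$, the
Lindeberg--Feller theorem states that $U_L\Rightarrow N(0,v)$ is equivalent to
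\eqref{Lind}.

(c) Put $\Delta=C-R$. The second derivative of $C_\alpha$ is at most $-V^2/2$
on $[0,1]$, so
\begin{equation}\label{conc}
C_\alpha-\alpha C\ge\alpha(1-\alpha)V^2/4 .
\end{equation}
Moreover
\[
\bar F(\rho,\alpha)=\rho C_\alpha-\frac\rho2
\ln\Bigl(1+\frac{\rho\alpha v}{\tau+\alpha v}\Bigr)
\ge\rho C_\alpha-\frac{\rho^2\alpha v}2 .
\]
Hence, for all $\rho\in[0,1]$,
\[
\bar G(\alpha,R)\ge\alpha\bigl\{\rho\Delta+\rho(1-\alpha)V^2/4-\rho^2v/2\bigr\}.
\]
If $\alpha\le1/2$, the choice $\rho=w_v$ makes this larger than
$\alpha w_v\Delta$. If $\alpha>1/2$ and $\Delta>0$, the choice $\rho=\Delta/v$
makes it larger than $\Delta^2/(8v)$. If $\Delta=0$ and $\alpha<1$, a small
$\rho$ makes it positive.

(b) Let $t=E^*(\alpha_0,R)$, which is positive by (c). For $\alpha>0$ and
$0<\rho\le1$ put $u=\alpha v/(1+\rho)$. The inequality
$\bar F(\rho,\alpha)-\rho\alpha R\ge t$ is equivalent to
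\[
\ln\Bigl\{\frac Rv(u+u\rho)+\frac t\rho\Bigr\}\le\ln\frac{\ln(1+u)}2 .
\]
The left side is convex in $(\ln u,\ln\rho)$. The right side is concave in
$\ln u$, because its derivative $u/((1+u)\ln(1+u))$ decreases. The solution set
is therefore convex in these coordinates. Its image under the continuous map
$\alpha=u(1+\rho)/v$ is an interval, and this interval contains $\alpha_0$
and 1.

\subsection{Proof of Theorem \ref{exact}}
The first claim follows by summing Lemma~\ref{union}(a). For the second, note
that $L/n=R/\ln M\to0$. Fix $0<\varepsilon\le1-\alpha_0$ and put
$l_1=\lceil\alpha_0L\rceil+\lfloor\varepsilon L\rfloor\le L$. Let $l$ minimize
$G$ over $\{l_1,\dots,L\}$, and let $\rho$ attain the maximum in $G(l)$. By
Lemma~\ref{reg}(a), $G(l)\le E_\mu(\alpha_0,R)+\varepsilon v/2$. Since
$\varepsilon$ is arbitrary, it suffices to prove
\begin{equation}\label{goal}
\Pb[\Err]\ge e^{-n(G(l)+o(1))}.
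\end{equation}
Write $r=R/L$, so that $M=e^{nr}$. Let $q=e^{F(\rho,l)}g_l^\tau$, which is a
probability density. For a second parameter $\rho'\in[0,1]$, the objects
corresponding to $\tau,g,g_k$ are written $\tau',g',g'_k$; in this proof a
prime never means a derivative.

\paragraph{Step 1: a planted distribution.}
Let $m\ge2$ be a fixed integer, to be chosen in Step 5. Define $\Pt$ as
follows. Draw $(\beta^1,\dots,\beta^m)$ uniformly among the tuples of messages
that use $m$ distinct columns in each section of $[l]$ and one common column in
each other section. Given the tuple, the rows are independent. In each row,
draw $Y'$ from $q$. Given $Y'=y$, draw the $l$ entries used by $\beta^j$ in the
sections $[l]$ from
\[
\frac{g(y-x_1-\dots-x_l)}{g_l(y)}\,\mu(dx_1)\cdots\mu(dx_l),
\]
independently for $j=1,\dots,m$. Draw all other entries independently from
$\mu$. Let $Y$ be $Y'$ plus the sum of the common columns, and let
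$\beta=\beta^1$. This distribution is invariant under permutations of
$\beta^1,\dots,\beta^m$ with $(X,Y)$ left unchanged.

For $A\subset[l]$, let $X_A^j$ be the sum of the columns of $\beta^j$ in $A$.
For $B\subset[L]\setminus[l]$ with $|B|=b$, let $Y_B$ be $Y'$ plus the common
columns in $B$. Each coordinate of $Y_B$ has the density
$p_b(y)=\E\,q(y-U_b)$. Define
\[
\Lambda_A^j=\frac{g_{l-|A|}(Y'-X^j_A)}{g_l(Y')},\qquad
K_B=\frac{q(Y')}{p_b(Y_B)},\qquad \Lambda=\Lambda^1_{[l]} .
\]
Given the tuple and $Y'$, the columns of $\beta^j$ in $A$ have the density
$\Lambda_A^j$ with respect to their original distribution. We also have
\begin{equation}\label{true}
\phi(Y-X\beta)=e^{-nF(\rho,l)}\Lambda^\tau q(Y').
\end{equation}

\paragraph{Step 2: the information in one row.}
In this step we take $n=1$. By Lemma~\ref{reg}(a), $q\le e^{v/2}g_l$ and
$p_b\le e^{v/2}g_{l+b}$. Hence, by Lemma~\ref{reg}(b),
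\[
\Et[(\Lambda_A^j)^{1/2}]\le e^{v/2}\!\int g_l^{1/2}dy\le c,\qquad
\Et[K_B^{1/2}]\le e^{v/2}\!\int g_{l+b}^{1/2}\,dy\le c .
\]
Also $\Et[1/\Lambda_A^j]=\Et[1/K_B]=1$. Therefore
\begin{equation}\label{expmom}
\Et\,e^{|\ln\Lambda_A^j|/2}\le c,\qquad \Et\,e^{|\ln K_B|/2}\le c .
\end{equation}
Put
\[
I_{|A|}=\Et\ln\Lambda_A^j,\qquad J_b=\Et\ln K_B,\qquad \omega_i=I_i-ir .
\]
By the chain rule, $I_{i+1}-I_i$ is the mean divergence from $\mu$ of the
distribution of $x_{i+1}$ given $(x_1,\dots,x_i,Y')$. It is nondecreasing in
$i$, by exchangeability and convexity of the divergence. So $I_i$ is convex in
$i$ with $I_0=0$, and
\begin{equation}\label{han}
\omega_i\le(i/l)\,\omega_l\qquad(0\le i\le l).
\end{equation}
By \eqref{deriv}, $\omega_l$ is the derivative at $\rho$ of the function
maximized in $G(l)$. Thus $\omega_l>0$ forces $\rho=1$ and $\omega_l<0$ forces
$\rho=0$. In all cases
\begin{equation}\label{kkt}
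\rho\,\omega_l=\omega_l^+ .
\end{equation}

Next, for any $\rho'$, the variables
\[
H_1=\frac{g'(Y-X\beta)}{g'_{l+b}(Y_B)\,\Lambda K_B},\qquad
H_2=\frac{e^{F(\rho',l+b)}g'_{l+b}(Y_B)^{\tau'}}{p_b(Y_B)}
\]
have mean one under $\Pt$. For $H_1$, this is because $\Lambda K_B$ is the
joint density of the entries of $\beta$ in $[l]\cup B$ and of $Y_B$, with
respect to $\mu^{\otimes(l+b)}\otimes p_b(y)dy$. By \eqref{true},
\[
H_1^{\tau'}H_2=e^{F(\rho',l+b)-F(\rho,l)}\Lambda^{\rho-\rho'}K_B^{-\rho'} .
\]
The logarithm of the left side has nonpositive mean by Jensen's inequality.
Rearranging gives
\begin{equation}\label{key}
F(\rho',l+b)-\rho'(l+b)r\le G(l)+(\rho'-\rho)\omega_l+\rho'(J_b-br).
\end{equation}

\paragraph{Step 3: estimates for all competing messages.}
The \emph{pattern} of a message $\beta'$ is $\pi=(A_1,\dots,A_m,B)$. Here $A_j$
is the set of sections in $[l]$ where $\beta'$ agrees with $\beta^j$, and $B$
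is the set of sections outside $[l]$ where it does not use the common column.
The sets $A_j$ are disjoint, and there are at most $(m+1)^L=e^{o(n)}$ patterns.

Put $k=l+b-\sum_j|A_j|$. At most $M^k$ messages have pattern $\pi$. For each of
them, $Y-X\beta'$ equals $Y_B-\sum_jX^j_{A_j}$ minus $k$ columns that no
$\beta^j$ uses. Let $S'_\pi$ be the sum of $g'(Y-X\beta')$ over these messages.
Division by $\Lambda^j_{A_j}$ restores the original distribution of the planted
columns, so
\[
\Et\Bigl[\frac{S'_\pi}{g'_{l+b}(Y_B)\prod_j\Lambda^j_{A_j}}\Bigr]\le M^k .
\]

We claim that, with $\Pt$-probability tending to one, the following hold
uniformly over all $j,A,B$ and $\pi$, both for $\rho'=\rho$ and for a chosen
maximizer $\rho'$ in $G(l+b)$:
\begin{gather}
\frac1n\ln\Lambda^j_A=I_{|A|}+o(1),\qquad
\frac1n\ln K_B=J_b+o(1),\label{t1}\\
\frac1n\ln\frac{S'_\pi}{g'_{l+b}(Y_B)}
\le(l+b)r+\sum_j\omega_{|A_j|}+o(1),\label{t2}\\
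\frac1n\ln\frac{g'_{l+b}(Y_B)^{\tau'}}{p_b(Y_B)}
\le-F(\rho',l+b)+o(1).\label{t3}
\end{gather}
Indeed, by \eqref{expmom} and Bernstein's inequality, a deviation of size
$\zeta\in(0,1]$ in \eqref{t1} has probability at most $2e^{-cn\zeta^2}$. By
Markov's inequality, the variable in the last expectation exceeds
$M^ke^{n\zeta}$ with probability at most $e^{-n\zeta}$; together with
\eqref{t1} this gives \eqref{t2}. The same inequality for the product of $H_2$
over the rows gives \eqref{t3}. Take the union bound over the $e^{o(n)}$
events, and let $\zeta\to0$ slowly enough.

\paragraph{Step 4: the cost of planting.}
Extend $\Pb$ by drawing $\beta^2,\dots,\beta^m$ uniformly among the admissible
choices given $\beta^1=\beta$, independently of $X$ and $Z$. By \eqref{true},
the density of $\Pt$ with respect to this extension is
\[
e^{nF(\rho,l)}\Lambda^{-\rho}\prod_{j=2}^m\frac{g(Y-X\beta^j)}{g_l(Y')} .
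\]
There are at least $(M-m)^{l(m-1)}$ admissible choices. Averaging over them
shows that the density $\mathcal L$ of the marginal of $(\beta,X,Y)$ satisfies
\[
\mathcal L\le e^{nF(\rho,l)}\Lambda^{-\rho}
\Bigl((M-m)^{-l}\sum_{\beta'}\frac{g(Y-X\beta')}{g_l(Y')}\Bigr)^{m-1},
\]
where $\beta'$ ranges over the messages with $B=\emptyset$. By \eqref{han},
$\sum_j\omega_{|A_j|}\le\omega_l^+$. On the event of Step 3, we therefore get
from \eqref{t1}, \eqref{t2} with $\rho'=\rho$, and \eqref{kkt} that
\begin{equation}\label{cost}
\frac1n\ln\mathcal L\le G(l)-\rho\,\omega_l+(m-1)\omega_l^++o(1)
=G(l)+(m-2)\omega_l^++o(1).
\end{equation}

\paragraph{Step 5: the decoder fails under the planted distribution.}
Let $(\hat A_1,\dots,\hat A_m,\hat B)$ be the pattern of $\hat\beta$. We shall
choose $m$ so that
\begin{equation}\label{want}
(m-2)\omega_l^+\to0\qquad\text{and}\qquad
\Pt\bigl[\min_j|\hat A_j|\le\varepsilon L\bigr]\to1 .
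\end{equation}
This suffices. If $|\hat A_1|\le\varepsilon L$, there are at least
$l-\lfloor\varepsilon L\rfloor\ge\alpha_0L$ mistakes. So the symmetry of $\Pt$
gives $\Pt[\Err]\ge1/m-o(1)$, and \eqref{goal} follows from \eqref{cost} and
$\Pb[\Err]\ge\Et[1_{\Err}/\mathcal L]$.

The number $\omega_l$ does not depend on $m$. By passing to subsequences we
need only consider two cases.

\emph{Case (i): $\omega_l^+\to0$.} Take $m=\lceil1/\varepsilon\rceil$. The sets
$\hat A_j$ are disjoint, so \eqref{want} holds.

\emph{Case (ii): $\omega_l\ge\omega$ for a constant $\omega>0$.} Here $\rho=1$,
and we take $m=2$. Setting $b=0$ and $\rho'=0$ in \eqref{key} gives
$G(l)\ge\omega$. Now let $\rho'$ be the chosen maximizer in $G(l+b)$. By the
choice of $l$ we have $G(l+b)\ge G(l)>0$, and so $\rho'>0$. Then \eqref{key}
forces
\begin{equation}\label{Jb}
J_b\ge br\qquad(0\le b\le L-l).
\end{equation}
In Step 6 we show that, for a constant $\eta>0$,
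\begin{equation}\label{strict}
\omega_i+\omega_j\le\omega_l-\eta
\qquad\text{whenever }i,j>\varepsilon L\text{ and }i+j\le l .
\end{equation}
Consider a message $\beta'$ with $|A_1|,|A_2|>\varepsilon L$. Since
$\phi(Y-X\beta')\le(S'_\pi)^{\tau'}$, the estimates \eqref{t1}--\eqref{t3} give
\begin{align*}
\frac1n\ln\frac{\phi(Y-X\beta')}{q(Y')}
&\le\tau'\bigl\{(l+b)r+\omega_{|A_1|}+\omega_{|A_2|}\bigr\}
-F(\rho',l+b)-J_b+o(1)\\
&=\tau'(\omega_{|A_1|}+\omega_{|A_2|})+lr-G(l+b)-(J_b-br)+o(1)\\
&\le2\omega_l-\eta+lr-G(l)+o(1).
\end{align*}
The last line uses \eqref{Jb}, \eqref{strict} and $1\le\tau'\le2$. On the other
hand, by \eqref{true} and \eqref{t1},
\[
\frac1n\ln\frac{\phi(Y-X\beta)}{q(Y')}=2I_l-F(1,l)+o(1)
=2\omega_l+lr-G(l)+o(1).
\]
So, with probability tending to one, every such $\beta'$ is strictly less
likely than $\beta$ and is not the decoder's output. This proves \eqref{want}.

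\paragraph{Step 6: proof of \eqref{strict}.}
We return to a single row. The sequence $\Gamma_i=(i/l)I_l-I_i$ is concave and
vanishes at $0$ and $l$. For $i,j$ as in \eqref{strict}, we have
$\omega_i+\omega_j\le\omega_l-\Gamma_i$ and $\min\{i,l-i\}\ge\varepsilon l$.
Concavity gives $\Gamma_i\ge\varepsilon\Gamma_{l-i}$. Hence, with $A=[i]$,
\[
\frac2\varepsilon\,\Gamma_i\ge\Gamma_i+\Gamma_{l-i}=I_l-I_i-I_{l-i}
\ge I\bigl(X_A^1;X^1_{[l]\setminus A}\,\big|\,Y'\bigr).
\]
The last step is data processing, since $I_l-I_i-I_{l-i}$ is the conditional
mutual information between the two groups of entries.

Suppose that the right side tends to zero along some sequence of codes and
indices $i$. The variances are bounded, so we may assume $U_i\Rightarrow S$ and
$U_{l-i}\Rightarrow T$, with $S$ and $T$ independent. For each $y$, the value
$q(y)$ has a positive limit, and the conditional distribution of the two sums
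converges weakly to the distribution proportional to
\[
e^{-(y-s-t)^2/4}P_S(ds)P_T(dt).
\]
By lower semicontinuity of mutual information and Fatou's lemma, this is a
product measure for some $y$. Then $e^{-st/2}$ factorizes almost everywhere.
This means that $(S-S')(T-T')=0$ almost surely for an independent copy
$(S',T')$, so $S$ or $T$ is constant.

It follows that $|\hat\mu|^i\to1$ or $|\hat\mu|^{l-i}\to1$ pointwise. As
$\min\{i,l-i\}\ge\varepsilon l$, we get $|\hat\mu|^l\to1$. Thus $S+T$ is
constant, and $F(1,l)\to0$ by Lemma~\ref{reg}(c). This contradicts
$F(1,l)\ge G(l)\ge\omega$, and the theorem is proved.

\subsection{Proof of Theorem \ref{limit}}
Write $E^*=E^*(\alpha_0,R_0)$. The inequality $E^*>h(\alpha_0,C-R_0)$ follows
from Lemma~\ref{gauss}(c), since $h$ is nondecreasing in $\alpha$. By
Theorem~\ref{exact}, it remains to study $E_\mu(\alpha_0,R)$.

Assume \eqref{Lind}. By Lemmas \ref{gauss}(a) and \ref{reg}(c),
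$G(l)\to\bar G(\alpha,R_0)$ along every subsequence with $l/L\to\alpha$. Hence
$E_\mu\to E^*$ by Lemma~\ref{gauss}(b).

Now let $\mu$ be arbitrary. Choose $\alpha\in\{\alpha_0,1\}$ with
$\bar G(\alpha,R_0)=E^*$, and put $l=\lceil\alpha L\rceil$. Every subsequence
has a further subsequence along which $U_l\Rightarrow U$ for some $U$. Let
$\psi$ be the characteristic function of $U$, and let $g_U$ and $F_U$ be the
limits of $g_l$ and $F(\cdot,l)$. For independent entries $x,x'$ we have
$|\hat\mu(t)|^2=\E\cos(t(x-x'))\ge1-vt^2/L$. Consequently
\[
|\psi(t)|\ge\bar\psi(t):=e^{-\alpha vt^2/2}.
\]
Let $\bar g$ be the convolution of $g$ with $N(0,\alpha v)$, which is a
Gaussian function. For $0<\rho\le1$, Lemma~\ref{beck} gives
\[
\frac{\|g_U\|_\tau}{\|\bar g\|_\tau}\ge
\frac{\|\hat g\,\psi\|_{\tau/\rho}}{\|\hat g\,\bar\psi\|_{\tau/\rho}}\ge1 .
\]
Thus $F_U(\rho)\le\bar F(\rho,\alpha)$, with strict inequality for all $\rho>0$
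unless $|\psi|=\bar\psi$. Along the subsequence,
\[
\limsup E_\mu\le\lim G(l)
=\max_{0\le\rho\le1}\{F_U(\rho)-\rho\alpha R_0\}\le E^* .
\]
This proves the upper bound.

If $E_\mu\to E^*$, the last maximum equals $E^*>0$ and is attained at some
$\rho>0$. Hence $|\psi|=\bar\psi$, that is, $|\hat\mu(t)|^{2L}\to e^{-vt^2}$.
By the Lindeberg--Feller theorem, the distribution of $x-x'$ satisfies
\eqref{Lind}. So does $\mu$, because $\Pr[|x'|\le\varepsilon]\to1$ and
\[
\E[x^2;|x|>2\varepsilon]\,\Pr[|x'|\le\varepsilon]
\le4\,\E[(x-x')^2;|x-x'|>\varepsilon].
\]
The initial subsequence was arbitrary, so \eqref{Lind} holds along the whole
sequence.

\subsection{Proof of Theorem \ref{gain}}
By Theorem~\ref{exact}, both limits exist and equal the respective
$E_\mu(\alpha_0,R_0)$. It suffices to show, for the binomial dictionary at rate
$R_0$, that $G(l)\ge\bar G(\alpha,R_0)+c_0/(dL)$ for all
$\alpha=l/L\ge\alpha_0$. Let $\rho$ attain $\bar G(\alpha,R_0)$. Since
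$\bar G(\alpha,R_0)\le\rho C$, Lemma~\ref{gauss}(b) gives
$\rho\ge E^*(\alpha_0,R_0)/C>0$.

Put $s^2=v/(dL)$ and $j=dl$, so that $js^2=\alpha v$. Let $T$ be convolution
with the uniform distribution on $\{\pm s\}$, and let $H$ be convolution with
$N(0,s^2)$. These are commuting contractions of $L^\tau(\mathbb R)$. For $f=g$
and for its fourth derivative $f=g^{(4)}$, Taylor's formula gives
\[
(T-H)f=-\frac{s^4}{12}f^{(4)}+O(s^6),\qquad Hf=f+O(s^2)
\]
in the norm of $L^\tau$, uniformly in $\tau\in[1,2]$. We use the identity
\[
T^j-H^j=\sum_{i=0}^{j-1}T^iH^{j-1-i}(T-H).
\]
With $i$ in place of $j$, it shows that $T^ig^{(4)}=H^ig^{(4)}+O(s^2)$, and
hence $T^iH^{j-1-i}g^{(4)}=H^jg^{(4)}+O(s^2)$ for $i<j$. Applying the identity
to $g$, with $\bar g=H^jg$, we obtain
\[
g_l-\bar g=-\frac{\alpha vs^2}{12}\,\bar g^{(4)}+O(s^4).
\]
Since $\bar g$ is proportional to $e^{-y^2/(2(\tau+\alpha v))}$,
\[
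\int\bar g^{\rho}\,\bar g^{(4)}dy
=\frac{3\rho^2}{\tau^2(\tau+\alpha v)^2}\int\bar g^\tau dy .
\]
For $x,z\ge0$ we have $z^\tau\le x^\tau+\tau x^\rho(z-x)+|z-x|^\tau$, because
$|z^\rho-x^\rho|\le|z-x|^\rho$. Therefore
\[
e^{-F(\rho,l)}\le e^{-\bar F(\rho,\alpha)}
\Bigl(1-\frac{\alpha v\rho^2s^2}{4\tau(\tau+\alpha v)^2}\Bigr)+O(s^{2+2\rho}).
\]
Both $\alpha$ and $\rho$ are bounded away from zero, and $\bar F\le v/2$. The
claim follows for all sufficiently small $s$.

\subsection{Proof of Theorem \ref{near}}
Put $\Delta=C-R$. If $\Delta<2\delta$, then $h\le\delta^2/(2v)$ and there is
nothing to prove. For $\Delta\ge2\delta$, it suffices to show that
\begin{equation}\label{each}
\Pb[E_l]\le2e^{-nh(\alpha,\Delta)}\qquad(1\le l\le L,\ \alpha=l/L).
\end{equation}
If no $\delta_0,n_0$ ensure this, there is a sequence of violations of
\eqref{each} with $\delta\to0$ and $n\to\infty$. Along it $nh>\ln2$, so
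$n\Delta^2\ge8v\ln2$. We may assume that $\alpha\to\alpha_\infty$, that
$\Delta\to\Delta_\infty$, and that $L$ is constant or tends to infinity.

Define
\[
\gamma_0=\max_{0\le\lambda\le1}
\Bigl\{\lambda\Bigl(\frac v2-C\Bigr)-\frac{\lambda^2v}2\Bigr\},\qquad
\gamma_1=\max_{0\le\lambda\le1}
\Bigl\{\lambda\Bigl(C-\frac V2\Bigr)-\frac{\lambda^2V}2\Bigr\},
\]
with maximizers $\lambda_0$ and $\lambda_1$. All four numbers are positive,
because $V/2<C<v/2$. If $L\to\infty$, then \eqref{size} at $l=1$ and $l=L-1$
gives
\begin{equation}\label{Ln}
\limsup\frac{L\ln L}n\le\min\{\gamma_0,\gamma_1\}.
\end{equation}
So $L/n\to0$ whether or not $L$ is bounded. We derive a contradiction in each
of three cases.

\emph{Case (i): $\alpha_\infty>0$ and $(\alpha_\infty,\Delta_\infty)\ne(1,0)$.}
Lemmas \ref{union}(a), \ref{reg}(c) and \ref{gauss} give
\[
\liminf\Bigl(-\frac1n\ln\Pb[E_l]\Bigr)\ge\bar G(\alpha_\infty,C-\Delta_\infty)
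>h(\alpha_\infty,\Delta_\infty).
\]
So \eqref{each} holds eventually.

\emph{Case (ii): $\alpha_\infty=0$.} Here $L\to\infty$. Apply Lemma~\ref{lo}
with $p=\tau$ and $W=g(y-S-T)$, where $S,T$ are independent sums of entries,
and integrate over $y$. This shows that $1-e^{-F(\rho,k)}$ is subadditive in
$k$. Hence $F(\rho,l)\ge(1-e^{-F(\rho,jl)})/j$ for
$j=\lfloor\varepsilon L/l\rfloor$ and $0<\varepsilon<1$. Since
$F(\rho,jl)\to\bar F(\rho,\varepsilon)$, letting $\varepsilon\to0$ yields
$\liminf F(\rho,l)/\alpha\ge\rho v/(2\tau)$.

Take $\rho=\lambda_0=1/2-C/v$. By Lemma~\ref{union}(a), $\binom Ll\le L^l$ and
\eqref{Ln},
\[
\liminf\Bigl(-\frac{\ln\Pb[E_l]}{n\alpha}\Bigr)
\ge\frac{\lambda_0v}{2(1+\lambda_0)}-\lambda_0(C-\Delta_\infty)-\gamma_0
>\lambda_0\Delta_\infty .
\]
Dividing \eqref{conc} by $\alpha$ and letting $\alpha\to0$ shows that
$\lambda_0\ge V^2/(4v)>w_v$. So \eqref{each} holds eventually.

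\emph{Case (iii): $\alpha_\infty=1$ and $\Delta_\infty=0$.} Use
Lemma~\ref{union}(b) with $\lambda=0.6\lambda_1$ and $\rho=\Delta/(2V)\to0$.
Since $\partial_\rho^2\bar F(0,1)=-V$, Lemma~\ref{reg}(c) and
$\delta\le\Delta/2$ give
\begin{equation}\label{mainterm}
F(\rho,L)-\rho R=\rho(\Delta-\delta)-\frac{V+o(1)}2\rho^2
\ge(1+v-o(1))\frac{\Delta^2}{8v}.
\end{equation}
It remains to bound the second factor in Lemma~\ref{union}(b) by
$e^{o(n\Delta^2)}$. That factor equals one if $k=L-l=0$. We may therefore
assume $k\ge1$, and then $L\to\infty$.

Apply Lemma~\ref{lo} with $p=1+\lambda$ and $W=g_{L-k_1-k_2}(y-S-T)$, where $S$
and $T$ are sums of $k_1$ and $k_2$ entries. It shows that $\Psi_k-1$ is
superadditive in $k$. Hence $\ln\Psi_k\le(\Psi_{jk}-1)/j$ for
$j=\lfloor\varepsilon L/k\rfloor$ and $0<\varepsilon<1$.

The integrand in $\Psi_{jk}$ is at most $g_L^{1+\rho-\lambda}\le g_L^{2/5}$.
By Lemmas \ref{reg}(b) and \ref{gauss}(a), $\Psi_{jk}$ converges to the
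corresponding Gaussian integral at $\rho=0$, whose value is
$(1-\varepsilon V)^{-\lambda/2}(1-\lambda^2\varepsilon V)^{-1/2}$. Letting
$\varepsilon\to0$ gives $\limsup(L/k)\ln\Psi_k\le(\lambda+\lambda^2)V/2$.
By concavity, $\lambda C-(\lambda+\lambda^2)V/2\ge0.6\gamma_1$. With
\eqref{Ln}, we have eventually
\[
\ln(M^{-\lambda k}\Psi_k^n)\le-\frac{nk}L\,(0.6\gamma_1-o(1))\le-0.55\,k\ln L .
\]
Since $\binom LkL^{-0.55k}\le(1+L^{-0.55})^L\le\exp(L^{0.45})$, the second
factor is at most $\exp(\rho L^{0.45}/\lambda)$. This is $e^{o(n\Delta^2)}$,
because $L=o(n)$ and $\Delta\ge cn^{-1/2}$. By \eqref{mainterm}, the bound
\eqref{each} holds eventually. This completes the proof.

\section{Numerical Calculations}
The table compares the limit $h$ of the bounds in Theorems \ref{JB} and
\ref{TT} with the exact limit $E^*$ of Theorem~\ref{limit}, for $v=20$ and
$\alpha_0=0.1$. The entries are rounded limiting exponents and are not
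finite-length guarantees.
\begin{center}
\begin{tabular}{c|cccc}
$R$ & $h(\alpha_0,C-R)$ & $\bar G(\alpha_0,R)$ & $\bar G(1,R)$
& $E^*(\alpha_0,R)$\\ \hline
$0.5C$ & $8.8\times10^{-5}$ & $0.27$ & $0.44$ & $0.27$\\
$0.8C$ & $3.5\times10^{-5}$ & $0.22$ & $0.058$ & $0.058$
\end{tabular}
\end{center}
Each of the two terms in $E^*$ is the smaller one in one row. For fixed
$\alpha_0<1$ and $R\to C$, we have $E^*\sim(C-R)^2/(2V)$ and
$h\sim(C-R)^2/(8v)$, so the ratio $E^*/h$ tends to $4(1+v)$.

\section{Conclusion}
For large sections and a fixed error fraction $\alpha_0\in(0,1)$, we determined
the exponent of maximum likelihood decoding for every i.i.d.\ dictionary of
mean zero and the prescribed variance. With a growing number of sections, the
Lindeberg condition characterizes the optimal distributions at each rate below
capacity. The convergence in Theorem~\ref{exact} comes without a rate, and the
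constants $\delta_0,n_0$ of Theorem~\ref{near} are not explicit. For short
codes, the explicit bounds available are Lemma~\ref{union} and those of
\cite{JB12,TT25}.

\end{document}
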